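# Unconditional Clustering in Normalized Attention Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the long-time behavior of tokens under normalization schemes that leave their magnitudes free. Karagodin, Ge, Polyanskiy and Rigollet showed that under **Pre-LN**, **Mix-LN** and **Peri-LN**, tokens synchronize almost surely unless the growth of some magnitude stalls, and they excluded stalling for $n\le e^\beta$ tokens. We remove this alternative for every number of tokens, dimension and temperature in **Pre-LN**, in **Mix-LN**, and in **Peri-LN** with any stabilizing constant $\varepsilon>0$. For **Peri-LN** with $\varepsilon=0$ we reach $n$ of order $(d+\beta)e^\beta$. Some restriction is then necessary: for large $n$, this equation reaches a singularity in finite time with positive probability. We also determine the exact rate of collapse from almost every initialization. The key observation is that these flows expand volume, and do so fastest when a token is short.

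## 1 Introduction

The layers of a transformer can be viewed as time steps of an interacting particle system whose particles are the tokens (Sander et al., 2022; Geshkovski et al., 2025). The basic prediction of this model is representation collapse. Under **Post-LN**, which keeps tokens on the unit sphere, and with identity weights, almost every initial configuration converges to a single point.

Most large language models instead normalize the input of attention and let the residual stream grow. Karagodin et al. (2025) showed that the directions of the tokens then follow the **Post-LN** velocity field, with each token slowed by its own magnitude. If all magnitudes grow linearly, the speeds are comparable and the classical proof of clustering can be adapted. But a token that points against its attention vector shrinks. It might reach the origin, or remain so short that it turns arbitrarily faster than the others. This raises the question:

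<p align="center"><i>Can short tokens prevent clustering with positive probability?</i></p>

We answer it by following volumes of initial conditions. A token of magnitude $r$ contributes a term of order $1/r$ to the divergence of the flow. Since tokens have bounded velocity, the volume available at time $t$ is polynomial in $t$. Comparing these two facts limits how long a typical token can remain short, and this is enough to prove clustering.

**Related Work.** Almost sure clustering for **Post-LN** rests on the instability of all non-synchronized critical points of an energy. This is due to Markdahl et al. (2018) for $d\ge3$ (see also Criscitiello et al., 2024) and to Polyanskiy et al. (2025) for $d=2$.

The closest work is Theorem 3.1 of Karagodin et al. (2025). For **Pre-LN**, **Mix-LN** and **Peri-LN** with Gaussian initialization, it states that
$$
\mathbb P\Big[\{\text{the tokens synchronize}\}\cup\big\{\min_j\liminf_{t\to\infty}\dot r_j(t)=0\big\}\Big]=1, \tag{1}
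$$
where $r_j$ is the magnitude of token $j$. Their corollary removes the second event for **Pre-LN** and **Peri-LN** when $n\le e^\beta$. We know of no later improvement. The analyses of Kuehn and Yoon (2026) and Altafini (2026) keep tokens on the sphere. For **Pre-LN**, Yellin Bergovoy et al. (2026) record the linear upper bound on magnitudes and observe linear growth numerically.

Several of our tools are borrowed. Proving almost global convergence from a divergence inequality goes back to Rantzer (2001), and volume arguments for avoiding singular sets appear in Aizenman (1978). From Karagodin et al. (2025) we take the logarithmic time change, the linearization at a limit point, and a dyadic form of the Łojasiewicz argument, which they attribute to Haraux.

**Our contributions.** Theorem 3.1 removes the second event from (1) and proves that solutions exist for all time. Theorem 3.2 shows why its one restriction on $n$, which concerns unstabilized **Peri-LN**, cannot be dropped. Theorem 4.1 extends the terminal velocity $C/t^3$, previously computed at a symmetric initialization, to almost every initialization.

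## 2 Normalized Attention Dynamics

Throughout, $n,d\ge2$ and $\beta>0$. The tokens are $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, with magnitudes $r_j=\|x_j\|$ and directions $\theta_j=x_j/r_j$. We write $\Theta=(\theta_1,\dots,\theta_n)\in\mathcal M:=(\mathbb S^{d-1})^n$ and $\gamma_{jk}=\langle\theta_j,\theta_k\rangle$. For a unit vector $u$, let $P_u=I-uu^\top$, and abbreviate $P_j=P_{\theta_j}$.

### 2.1 Attention

Except in Corollary 1, the weights are $Q=K=V=I_d$. The attention vector of token $j$ is
$$
A_j=\frac{F_j}{Z_j},\qquad F_j=\sum_{k=1}^n e^{\beta\gamma_{jk}}\theta_k,\qquad Z_j=\sum_{k=1}^n e^{\beta\gamma_{jk}} .
$$
The energy $E(\Theta)=\frac1{2\beta}\sum_{j,k}e^{\beta\gamma_{jk}}$ has spherical gradient $\nabla_jE=P_jF_j$ in the variable $\theta_j$.

### 2.2 Normalization

Both **Pre-LN** and **Peri-LN** have the form
$$
\boxed{\ \dot x_j=\frac{F_j(\Theta)}{g_j(\Theta)}\ } \tag{D}
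$$
with the following denominators. The last column is the speed of a synchronized cluster.

| Scheme | $\dot x_j$ | $g_j$ | $\rho$ |
|---|---|---|---|
| **Pre-LN** | $A_j$ | $Z_j$ | $1$ |
| **Peri-LN**, $\varepsilon\ge0$ | $A_j/\sqrt{\lVert A_j\rVert^2+\varepsilon}$ | $\sqrt{\lVert F_j\rVert^2+\varepsilon Z_j^2}$ | $(1+\varepsilon)^{-1/2}$ |

Here $\varepsilon$ is the usual stabilizing constant of RMS normalization, which we place in the output normalization. Karagodin et al. (2025) take $\varepsilon=0$.

For **Mix-LN** we use the model of their Table 2 and Theorem 3.1. Up to a fixed time $\tau$ one has $\dot\theta_j=P_jA_j$ and $\dot r_j=0$. Afterwards the tokens follow **Pre-LN**, so $\rho=1$.

The right-hand side of (D) is smooth on
$$
\Omega=\{X:\ x_j\ne0\text{ and }g_j(\Theta)>0\text{ for all }j\}.
$$
A solution always means a maximal solution in $\Omega$, and $T\in(0,\infty]$ denotes its lifetime.

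### 2.3 Speed regulation

Define the *mobility* of token $j$ by $a_j=1/(r_jg_j)$. Then (D) gives
$$
\dot\theta_j=a_j\nabla_jE,\qquad \dot r_j=\frac{\langle\theta_j,F_j\rangle}{g_j},\qquad \frac{d}{dt}E=\sum_ja_j\|\nabla_jE\|^2. \tag{2}
$$
The directions therefore perform a gradient ascent, with mobilities that have no a priori upper bound. We control them through
$$
\sigma(t)=\int_0^t\sum_{j=1}^n a_j(s)\,ds .
$$

## 3 Asymptotic clustering

Let $\kappa=\max_{0\le s\le\beta}se^{-s}$, so that $\kappa\le1/e$.

**Theorem 3.1.** *Let $X(0)$ have a density on $\mathbb R^{d\times n}$. Consider either*

*(a) **Pre-LN**, **Mix-LN**, or **Peri-LN** with $\varepsilon>0$, for arbitrary $n,d,\beta$; or*

*(b) **Peri-LN** with $\varepsilon=0$, under the condition*
$$
(n-1)\,\kappa<e^\beta\max\{\beta,\ 2(d-2)\}. \tag{3}
$$

*Then almost surely $T=\infty$, and there is $\theta^*\in\mathbb S^{d-1}$ such that*
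$$
\theta_j(t)\to\theta^*\quad\text{and}\quad\dot r_j(t)\to\rho\qquad\text{for all }j .
$$

In particular, the second event in (1) has probability zero. Condition (3) contains the earlier range $n\le e^\beta$, because $e^\beta-1<\beta e^\beta$. For $\beta=1$ and $d=512$, the earlier range is $n\le2$, while (3) allows $n\le7537$.

Unstabilized **Peri-LN** divides by $\|A_j\|$. The next result shows that this division is the only possible obstruction to clustering, and that the obstruction occurs.

**Theorem 3.2.** *Consider **Peri-LN** with $\varepsilon=0$.*

*(i) For all $n,d,\beta$ and almost every $X(0)$, either the conclusion of Theorem 3.1 holds or $\inf_{t<T}\min_j\|A_j\|=0$.*

*(ii) For every $d\ge2$ and $\beta>0$ there is $n_0$ with the following property. For all $n\ge n_0$, there is a nonempty open set of initial conditions for which $T<\infty$ and $A_1\to0$ as $t\uparrow T$.*

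A Gaussian initialization gives this open set positive probability. Thus Theorem 3.1(b) is false without a bound on $n$, and so is the global existence of classical **Peri-LN** solutions that is implicit in (1).

The proof of linear growth also covers more general weights.

**Corollary 1.** *Suppose that $V=Q^\top K$ is symmetric and $\operatorname{tr}V>\lambda_{\max}(V)$, as holds for every positive definite $V$. Let $A_j=\sum_ke^{\beta\langle\theta_j,V\theta_k\rangle}V\theta_k\big/\sum_ke^{\beta\langle\theta_j,V\theta_k\rangle}$. For the schemes of Theorem 3.1(a) and almost every $X(0)$, the solution is global and every $\dot r_j$ has a positive limit. Moreover, $\Theta(t)$ converges to a critical point of $\sum_{j,k}e^{\beta\langle\theta_j,V\theta_k\rangle}$ with negative semidefinite Hessian.*

Theorem 3.1 and Corollary 1 are proved in Appendix A, and Theorem 3.2 in Appendix B.

## 4 Terminal token velocities

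For the schemes considered here, Karagodin et al. (2025) found $\dot\gamma_{jk}\sim C/t^3$ from an orthogonal initialization with equal magnitudes. For tokens started in a narrow cone, they found that $\mathrm{Var}(t)=\frac1n\sum_j\|\theta_j-\bar\theta\|^2$ decays as $t^{-2+o(1)}$, where a bar denotes the average over tokens. The generic behavior is as follows.

**Theorem 4.1.** *In the setting of Theorem 3.1, almost surely there are $z_1,\dots,z_n\in\mathbb R^d$ such that*
$$
x_j(t)=\rho t\,\theta^*+z_j+O(1/t),
$$
*and the vectors $\zeta_j=P_{\theta^*}z_j/\rho$ are pairwise distinct. For $j\ne k$,*
$$
1-\gamma_{jk}\sim\frac{\|\zeta_j-\zeta_k\|^2}{2t^2},\qquad
\dot\gamma_{jk}\sim\frac{\|\zeta_j-\zeta_k\|^2}{t^3},\qquad
\mathrm{Var}(t)\sim\frac1{nt^2}\sum_l\|\zeta_l-\bar\zeta\|^2 .
$$

The differences $x_j-x_k$ thus converge to nonzero limits. The directions collapse because a common drift outgrows these differences. The proof is in Appendix C.

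## 5 Limitations

**Theoretical limitations.** For **Peri-LN** with $\varepsilon=0$, we do not claim that (3) is sharp. Outside (3), we do not know whether almost every solution that remains global synchronizes, and we do not study generalized solutions past a singularity. Our null sets are null in $\mathbb R^{d\times n}$, so, as in (1), the initial magnitudes must be random. This leaves out a version of **Mix-LN** that resets all magnitudes to one. We give no bound on the time at which the asymptotics of Theorem 4.1 set in.

**Practical limitations.** The model has continuous depth, one head and weights shared across layers. It has no causal mask or feed-forward block.

## A Proof of Theorem 3.1

### A.1 Proof outline

We use three known results.

**(L) Łojasiewicz inequality** (Łojasiewicz, 1963). Let $E$ be real-analytic on $\mathcal M$ and let $E_\infty$ be one of its values. There are $\alpha\in(\frac12,1)$ and $c,\eta>0$ such that $\|\nabla E\|\ge c|E-E_\infty|^\alpha$ wherever $|E-E_\infty|<\eta$. This form follows from the local inequality by covering the compact level set with finitely many neighborhoods.

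**(CS) Center-stable manifold theorem** (Shub, 1987, Theorem III.7). Suppose that the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then there are an open neighborhood $U$ of the point and a $C^1$ disc $W$ of positive codimension such that every point whose forward orbit stays in $U$ lies in $W$.

**(S) Strict saddles.** For the energy of Section 2.1, every critical point with negative semidefinite Hessian satisfies $\theta_1=\dots=\theta_n$. For $d\ge3$, see Markdahl et al. (2018) or Criscitiello et al. (2024, Theorem 1 and Corollary 2). For $d=2$, see Polyanskiy et al. (2025, Theorem 2.1, Corollary 3.3 and Section 5).

We first prove a general statement about (D).

**Proposition 1.** *Let $E$ be real-analytic on $\mathcal M$, and let $F_j:\mathcal M\to\mathbb R^d$ be smooth with $P_jF_j=\nabla_jE$. Let $g_j:\mathcal M\to[0,\infty)$ be Lipschitz, and smooth where positive. Assume that there are $L,c,C>0$ such that for all $j$:*

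*(H1) $\|F_j\|\le Lg_j$, and $1/g_j$ is integrable on $\mathcal M$;*

*(H2) $\Gamma_j:=r_jg_j\operatorname{div}_{x_j}(F_j/g_j)\ge c-C\|\nabla_jE\|^2$ on $\Omega$.*

*Then for almost every $X(0)$, the solution of (D) is global, every $\dot r_j$ has a positive limit, and $\Theta(t)$ converges to a critical point of $E$ with negative semidefinite Hessian.*

By (H1), the complement of $\Omega$ is null. The proposition is the combination of three lemmas. Lemma 1 gives $\sigma(t)=O(\log t)$ almost surely. Lemma 2 shows that this averaged bound forces convergence and linear growth. Lemma 3 excludes unstable limits. We then verify (H1) and (H2) for each scheme.

### A.2 Volume expansion

**Lemma 1.** *For almost every $X(0)$, we have $T=\infty$ and $\sigma(t)=O(\log t)$ as $t\to\infty$.*

*Proof. Step 1. The Jacobian.* The flow $\Phi_t$ is a diffeomorphism from the open set $\{T>t\}$ onto its image. Let $J_t=\det D\Phi_t$. By Liouville's formula, (H2) and (2),
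$$
J_t=\exp\int_0^t\sum_ja_j\Gamma_j\,ds\ \ge\ \exp\big(c\sigma(t)-C[E(\Theta(t))-E(\Theta(0))]\big)\ \ge\ c_0e^{c\sigma(t)}, \tag{4}
$$
where $c_0=e^{-C(\max E-\min E)}$.

*Step 2. An exponential moment.* Let $B_R=\{X\in\Omega:\max_jr_j\le R\}$ and $a=\sum_ja_j$. In polar coordinates, (H1) and $d\ge2$ give $\int_{B_1}a<\infty$. By homogeneity, $\int_{B_R}a=R^{nd-1}\int_{B_1}a$.

Since $\dot\sigma=a$, inequality (4) yields, for each initial condition $X$,
$$
e^{c\sigma(t\wedge T)}-1\le\frac c{c_0}\int_0^t\mathbf 1_{\{T>s\}}\,a(\Phi_sX)\,J_s(X)\,ds .
$$
Tokens move with speed at most $L$, so $\Phi_s$ maps $B_R\cap\{T>s\}$ injectively into $B_{R+Ls}$. Integrating over $X$ and changing variables gives
$$
\int_{B_R}e^{c\sigma(t\wedge T)}dX\le\operatorname{vol}(B_R)+\frac c{c_0}\int_0^t\Big(\int_{B_{R+Ls}}a\Big)ds\le C_R(1+t)^{nd}.
$$
Hence $\sum_{m\ge0}2^{-m(nd+1)}e^{c\sigma(2^m\wedge T)}$ is integrable on every $B_R$, and so is finite almost everywhere. Since $\sigma$ is increasing, for almost every $X$ there is $C_X<\infty$ with
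$$
\sigma(t\wedge T)\le C_X\log(2+t)\qquad\text{for all }t\ge0. \tag{5}
$$

*Step 3. Global existence.* Suppose that $T<\infty$. The Lipschitz path $X(t)$ has a limit $X(T)\notin\Omega$. If $x_j(T)=0$ for some $j$, then $r_j(t)\le L(T-t)$. Otherwise $\Theta(t)$ is Lipschitz up to time $T$ and $g_j(\Theta(T))=0$ for some $j$, so $g_j(\Theta(t))=O(T-t)$. In both cases $a_j(t)\ge c'/(T-t)$ near $T$ for some $c'>0$. Thus $\sigma(T)=\infty$, which (5) excludes. ∎

### A.3 Convergence with unbounded mobilities

**Lemma 2.** *Consider a global solution with $\sigma(t)=O(\log t)$. Then $\Theta(t)$ converges to a critical point $\Theta^*$ of $E$. For every $j$, we have $g_j(\Theta^*)>0$, and $\dot r_j$ converges to a limit $q_j^*>0$.*

*Proof. Step 1. Decay of the energy gap.* Since $r_j\le r_j(0)+Lt$ and $g_j$ is bounded, there is $c_1>0$ with
$$
a_j(t)\ge c_1/t\qquad\text{for }t\ge1. \tag{6}
$$
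The energy increases to a limit $E_\infty$. Let $h(t)=E_\infty-E(\Theta(t))$. By (2), (6) and (L), for large $t$,
$$
-\dot h\ge\frac{c_1}t\|\nabla E\|^2\ge\frac{c_2}t\,h^{2\alpha}.
$$
Either $h$ is eventually zero, or $\frac d{dt}h^{1-2\alpha}\ge(2\alpha-1)c_2/t$ for large $t$. In both cases
$$
h(t)=O\big((\log t)^{-p}\big),\qquad p=\frac1{2\alpha-1}>1 .
$$

*Step 2. Finite length.* Let $t_m=\exp(2^m)$. By (2) and the Cauchy–Schwarz inequality,
$$
\int_{t_m}^{t_{m+1}}\sum_j\|\dot\theta_j\|\,dt=\int_{t_m}^{t_{m+1}}\sum_ja_j\|\nabla_jE\|\,dt\le\sqrt{\sigma(t_{m+1})\,h(t_m)}=O\big(2^{m(1-p)/2}\big).
$$
This is summable, so $\Theta(t)$ has a limit $\Theta^*$. The limit is critical because $\int_1^\infty\|\nabla E\|^2\,dt/t<\infty$.

*Step 3. Linear growth.* For no $j$ can $ta_j(t)$ tend to infinity, since that would give $\sigma(t)/\log t\to\infty$. Now $ta_j=(t/r_j)/g_j$, and $t/r_j$ is bounded below for $t\ge1$. Hence $g_j(\Theta^*)>0$. By (2), $\dot r_j$ then has a limit $q_j^*$, and $r_j/t\to q_j^*\ge0$. If $q_j^*=0$, we would again have $ta_j\to\infty$. So $q_j^*>0$. ∎

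### A.4 Unstable limits

The next argument is that of Karagodin et al. (2025, Appendix D).

**Lemma 3.** *The set of initial conditions for which the conclusion of Lemma 2 holds and the Hessian of $E$ at $\Theta^*$ has a positive eigenvalue is null.*

*Proof.* Set $s=\log(1+t)$ and $Y=X/(1+t)$. Then $Y(0)=X(0)$, and $Y$ solves the smooth autonomous system $dy_j/ds=F_j/g_j-y_j$ on $\Omega$. With $q_j=\|y_j\|$, this reads
$$
\frac{d\theta_j}{ds}=\frac{\nabla_jE}{q_jg_j},\qquad\frac{dq_j}{ds}=\frac{\langle\theta_j,F_j\rangle}{g_j}-q_j .
$$
The solution converges to the equilibrium $(\Theta^*,q^*)$, which lies in $\Omega$.

Since $\nabla E(\Theta^*)=0$, the linearization there is block triangular, with diagonal blocks $DH$ and $-I_n$. Here $H$ is the Hessian of $E$, and $D$ is the positive diagonal matrix with blocks $(q_j^*g_j)^{-1}I$. The matrix $DH$ is similar to $D^{1/2}HD^{1/2}$, so it has a positive eigenvalue whenever $H$ does.

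Apply (CS) to the time-one map at every such equilibrium. Countably many of the resulting neighborhoods $U_i$ cover all these equilibria. Let $W_i$ be the corresponding discs. A trajectory converging to one of the equilibria eventually stays in some $U_i$, so it lies in $W_i$ at some integer time $s=k$. The time-$k$ map is a diffeomorphism onto its image, so the preimage of $W_i$ is null. The union over $i$ and $k$ is null as well. ∎

This proves Proposition 1.

### A.5 The divergence of each scheme

For the $F_j$ of Section 2.1, the derivative in $\theta_j$ along a tangent vector $w$ is $M_jw$, where
$$
M_j=e^\beta I+\beta\sum_{k\ne j}e^{\beta\gamma_{jk}}\theta_k\theta_k^\top .
$$
Since $\partial\theta_j/\partial x_j=P_j/r_j$,
$$
\Gamma_j=\operatorname{tr}(M_jP_j)-\langle\nabla_j\log g_j,\nabla_jE\rangle, \tag{7}
$$
and
$$
\operatorname{tr}(M_jP_j)=(d-1)e^\beta+\beta\sum_{k\ne j}e^{\beta\gamma_{jk}}\|P_j\theta_k\|^2\ge1. \tag{8}
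$$

**Lemma 4.** *If the $g_j$ are smooth and positive on $\mathcal M$, then (H1) and (H2) hold.*

*Proof.* (H1) follows from compactness. Let $G=\max_j\max_{\mathcal M}\|\nabla_j\log g_j\|$. By (7) and (8),
$$
\Gamma_j\ge1-G\|\nabla_jE\|\ge\tfrac12-\tfrac12G^2\|\nabla_jE\|^2 .\qquad∎
$$

**Lemma 5.** *If $g_j=\|F_j\|$ and (3) holds, then (H1) and (H2) hold.*

*Proof.* By the definition of $\kappa$,
$$
\sum_{k:\,\gamma_{jk}<0}e^{\beta\gamma_{jk}}|\gamma_{jk}|\le\frac{(n-1)\kappa}\beta. \tag{9}
$$
If $(n-1)\kappa<\beta e^\beta$, then $\langle\theta_j,F_j\rangle\ge e^\beta-(n-1)\kappa/\beta>0$ everywhere, and Lemma 4 applies. We may therefore assume $(n-1)\kappa<2(d-2)e^\beta$. In particular, $d\ge3$.

*Step 1. Integrability.* The matrix $M_j$ is positive definite, so the derivative of $F_j$ has rank at least $d-1\ge2$. Near any zero of $F_j$, two of its components can therefore be completed to local coordinates on $\mathcal M$. Since $(y_1^2+y_2^2)^{-1/2}$ is locally integrable, so is $1/\|F_j\|$. Thus (H1) holds with $L=1$.

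*Step 2. Positivity where $\nabla_jE=0$.* With $u=F_j/\|F_j\|$, formula (7) becomes
$$
\Gamma_j=\operatorname{tr}(M_jP_j)-\langle M_ju,P_ju\rangle .
$$
We regard this as a continuous function on the compact set
$$
\mathcal K=\{(\Theta,u)\in\mathcal M\times\mathbb S^{d-1}:\ F_j=\|F_j\|u\},
$$
and claim that it is positive at every point of $\mathcal K$ with $P_jF_j=0$. If $F_j\ne0$ at such a point, then $P_ju=0$ and (8) applies.

If $F_j=0$, write $u=\cos\psi\,\theta_j+\sin\psi\,w$ with $w\perp\theta_j$ a unit vector, and let $b_k=\langle w,\theta_k\rangle$. Since $\|P_j\theta_k\|^2\ge b_k^2$,
$$
\Gamma_j\ge e^\beta(d-1-\sin^2\psi)+\beta\sum_{k\ne j}e^{\beta\gamma_{jk}}\big[b_k^2-(\gamma_{jk}\cos\psi+b_k\sin\psi)\,b_k\sin\psi\big].
$$
The bracket equals $(b_k\cos\psi-\frac12\gamma_{jk}\sin\psi)^2-\frac14\gamma_{jk}^2\sin^2\psi$, which is at least $-\frac14|\gamma_{jk}|$. Also $\sum_ke^{\beta\gamma_{jk}}\gamma_{jk}=\langle\theta_j,F_j\rangle=0$, so $\sum_ke^{\beta\gamma_{jk}}|\gamma_{jk}|$ is twice the left side of (9). Therefore
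$$
\Gamma_j\ge(d-2)e^\beta-\tfrac12(n-1)\kappa>0 .
$$

*Step 3. Compactness.* Choose $c>0$ such that $\Gamma_j\ge2c$ on $\mathcal K\cap\{\nabla_jE=0\}$. On the compact set $\mathcal K\cap\{\Gamma_j\le c\}$, the norm $\|\nabla_jE\|$ is bounded away from zero and $\Gamma_j$ is bounded. Hence (H2) holds for large $C$. ∎

*Proof of Theorem 3.1.* For **Pre-LN** and **Peri-LN**, Lemmas 4 and 5 allow us to apply Proposition 1. By (S), the limit is synchronized at some $\theta^*$. Then $A_j\to\theta^*$, and so $\dot r_j\to\rho$.

For **Mix-LN**, the map $X(0)\mapsto X(\tau)$ fixes the magnitudes and acts on $\Theta$ by a diffeomorphism of $\mathcal M$. Hence $X(\tau)$ has a density, and the result for **Pre-LN** applies from time $\tau$. ∎

*Proof of Corollary 1.* Let $W_{jk}=e^{\beta\langle\theta_j,V\theta_k\rangle}$. Take $E=\frac1{2\beta}\sum_{j,k}W_{jk}$, $F_j=\sum_kW_{jk}V\theta_k$ and $Z_j=\sum_kW_{jk}$. Then $\nabla_jE=P_jF_j$, and (7) holds with $\operatorname{tr}(M_jP_j)$ replaced by
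$$
W_{jj}\big(\operatorname{tr}V-\langle\theta_j,V\theta_j\rangle+2\beta\|P_jV\theta_j\|^2\big)+\beta\sum_{k\ne j}W_{jk}\|P_jV\theta_k\|^2 .
$$
This is bounded below by a positive constant. The proof of Lemma 4 gives (H1) and (H2), so Proposition 1 applies. **Mix-LN** is treated as above. ∎

## B Proof of Theorem 3.2

### B.1 Part (i)

For each integer $m\ge1$, choose a smooth positive function $\chi_m$ with $\chi_m(s)=\sqrt s$ for $s\ge m^{-2}$. Consider (D) with $g_j=\chi_m(\|F_j\|^2)$. By Lemma 4, Proposition 1 and (S), outside a single null set of initial conditions, all these modified systems have global solutions that synchronize.

Take $X(0)$ outside this set, and suppose that $\inf_{t<T}\min_j\|A_j\|>0$. Since $Z_j\ge1$, there is $m$ such that $\|F_j\|\ge1/m$ on $[0,T)$ for all $j$. The solution therefore agrees with the $m$-th modified solution. If $T$ were finite, its limit at $T$ would have nonzero tokens and $\|F_j\|\ge1/m$, so it would lie in $\Omega$. This contradicts maximality. Hence $T=\infty$, the tokens synchronize, and $\dot r_j\to1$. ∎

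### B.2 Part (ii)

We construct a zero of $F_1$ near which the direction of $F_1$ is trapped while its length decreases at a fixed rate. Let $u=F_1/\|F_1\|$. Along any solution,
$$
\dot F_1=Nu+b,\qquad N=\frac{M_1P_1}{r_1},\qquad b=\sum_{k\ge2}\frac{e^{\beta\gamma_{1k}}}{r_k}\,(I+\beta\theta_k\theta_1^\top)\frac{P_kF_k}{\|F_k\|}. \tag{10}
$$

**Lemma 6.** *Let $X^\circ$ have nonzero tokens, with $F_1=0$ and $F_k\ne0$ for $k\ge2$. Suppose that the derivative of $F_1$ at $X^\circ$ is surjective. Let $N^\circ,b^\circ$ be the values of $N,b$ at $X^\circ$, and suppose that for some unit vector $u_\circ$ and some $\mu>0$:*

*(a) $N^\circ u_\circ+b^\circ=-\mu u_\circ$;*

*(b) all eigenvalues of $P_{u_\circ}N^\circ$ on $u_\circ^\perp$ have real part less than $-\mu$.*

*Then $T<\infty$ and $F_1\to0$ for a nonempty open set of initial conditions.*

*Proof.* By (10),
$$
\frac d{dt}\|F_1\|=\langle u,Nu+b\rangle,\qquad\|F_1\|\,\dot u=P_u(Nu+b).
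$$
The vector field $P_u(N^\circ u+b^\circ)$ on the sphere vanishes at $u_\circ$. Its linearization there is $P_{u_\circ}N^\circ+\mu I$ on $u_\circ^\perp$, which is stable by (b). A small sublevel set of a quadratic Lyapunov function therefore gives a compact neighborhood $U$ of $u_\circ$, with smooth boundary, such that the field points strictly inward on $\partial U$. By (a), we can take $U$ so small that $\langle u,N^\circ u+b^\circ\rangle<-\mu/2$ on $U$.

The functions $N$ and $b$ are continuous near $X^\circ$. Choose $\delta>0$ so that both properties persist with $N(X),b(X)$ whenever $\max_j\|x_j-x_j^\circ\|\le2\delta$. Decrease $\delta$ so that all tokens and all $F_k$ with $k\ge2$ are nonzero on this set. Consider the initial conditions with
$$
\max_j\|x_j-x_j^\circ\|<\delta,\qquad0<\|F_1\|<\mu\delta/2,\qquad u\in\operatorname{int}U .
$$
They form an open set, which is nonempty because the derivative of $F_1$ is surjective.

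Tokens have unit speed, so for $t<\min(T,\delta)$ each remains within $2\delta$ of its position in $X^\circ$. During this time $u$ stays in $U$, and $\frac d{dt}\|F_1\|<-\mu/2$. Since $\|F_1\|$ is positive before $T$, it follows that $T<\delta$. The limit $X(T)$ lies outside $\Omega$, and by the choice of $\delta$ this forces $F_1\to0$. ∎

It remains to construct $X^\circ$ for all large $n$. Token 1 will be placed in direction $e_1$. A large background of very long tokens will determine $N^\circ$, and a fixed number of further tokens will determine $b^\circ$.

*Step 1. The limiting matrix.* We use the standard pole-placement computation from linear control. Identify $e_1^\perp$ with $\mathbb R^{d-1}$, and let $\mathbf 1\in\mathbb R^{d-1}$ be the vector of ones. Set
$$
u_\circ=\frac1{\sqrt d}\begin{pmatrix}1\\ \mathbf 1\end{pmatrix},\qquad S=\begin{pmatrix}s&m^\top\\ m&D\end{pmatrix},\qquad D=\operatorname{diag}(1,\dots,d-1).
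$$
The isomorphism $P_{e_1}:u_\circ^\perp\to e_1^\perp$ conjugates $P_{u_\circ}SP_{e_1}$ to $D-\mathbf 1v^\top$, where $v=(m+D\mathbf 1)/d$. The characteristic polynomial of this matrix is
$$
\prod_{i=1}^{d-1}(z-i)+\sum_{i=1}^{d-1}v_i\prod_{l\ne i}(z-l).
$$
By Lagrange interpolation, we can choose $m$ so that it equals $(z+1)^{d-1}$. Then $m\ne0$, since $m=0$ would give the positive trace $(1-1/d)\operatorname{tr}D$. Take $s$ so large that $S$ is positive definite.

Since $\langle e_1,u_\circ\rangle\ne0$, there is $\mu\in(0,1)$ such that
$$
b_\infty:=-(SP_{e_1}+\mu I)u_\circ
$$
is not orthogonal to $e_1$. Replacing $u_\circ$ by $-u_\circ$ if necessary, we have $\langle e_1,b_\infty\rangle<0$.

*Step 2. The background.* Write $S=\sum_{i=1}^ds_i\xi_i\xi_i^\top$ with orthonormal $\xi_i$, and set $\xi_{d+i}=-\xi_i$ and $s_{d+i}=s_i$. Since $m\ne0$, no $\xi_i$ equals $e_1$. Let $(\nu_i)_{i\le2d}$ be the probability vector proportional to $s_ie^{-\beta\langle e_1,\xi_i\rangle}$, and define
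$$
G(y)=\sum_{i=1}^{2d}\nu_ie^{\beta\langle y,\xi_i\rangle}\xi_i,\qquad y\in\mathbb R^d .
$$
Then $G(e_1)=0$, and the Jacobian of $G$ at $e_1$ is $\lambda S$ for some $\lambda>0$. As the gradient of a strictly convex function, $G$ has no other zero.

*Step 3. The attainable drifts.* For a unit vector $y\ne e_1$, let
$$
B(y)=e^{\beta\langle e_1,y\rangle}(I+\beta ye_1^\top)\frac{P_yG(y)}{\|G(y)\|}.
$$
We claim that the convex cone $\mathcal C$ generated by these vectors contains the open half-space $\{x:\langle e_1,x\rangle<0\}$.

Suppose that $\langle\ell,B(y)\rangle\ge0$ for all $y$. Take $y=\cos h\,e_1+\sin h\,w$, with $w\perp e_1$ a unit vector and $h\downarrow0$. Then $G(y)=\lambda hSw+O(h^2)$, so $B(y)\to e^\beta Dw/\|Sw\|$. Since $w$ is arbitrary and $D$ is invertible, $\ell$ is a multiple of $e_1$.

Moreover, $\langle e_1,B(y)\rangle$ is a positive multiple of
$$
\langle P_ye_1,G(y)\rangle=-\lambda h^2\langle w,Sw\rangle+O(h^3),
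$$
which is negative for small $h$. Thus $\ell$ is a nonpositive multiple of $e_1$. By duality, the closure of $\mathcal C$ contains $\{x:\langle e_1,x\rangle\le0\}$. A convex subset of $\mathbb R^d$ contains the interior of its closure, which proves the claim.

Apply the claim to the vertices of a small simplex around $b_\infty$. We obtain unit vectors $y_1,\dots,y_{k_0}\ne e_1$ such that $b_\infty$ is interior to the cone generated by the $B(y_l)$. These vectors therefore span $\mathbb R^d$. Since $b_\infty-\eta\sum_lB(y_l)$ lies in that cone for small $\eta>0$, we can write
$$
b_\infty=\sum_{l=1}^{k_0}c_lB(y_l)\qquad\text{with all }c_l>0. \tag{11}
$$

*Step 4. The directions.* Set $\theta_1=e_1$ and $\theta_{l+1}=y_l$ for $l\le k_0$. Divide the remaining tokens into $2d$ groups of sizes $n_i$, with $n_i/n\to\nu_i$ as $n\to\infty$. Give group $i$ a common direction $\xi_i'$. Then
$$
\frac{F_1}n=\sum_{i=1}^{2d}\frac{n_i}n\,e^{\beta\langle e_1,\xi_i'\rangle}\xi_i'+\frac{v_0}n
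$$
for a fixed vector $v_0$. Treat $n_i/n$ and $1/n$ as parameters. At their limiting values $\nu_i$ and $0$, the right-hand side vanishes at $\xi'=\xi$.

Its derivative in $\xi'$ there is surjective. Indeed, moving both $\xi_i$ and $-\xi_i$ with velocity $w\perp\xi_i$ produces the derivative $2\nu_ie^{\beta\langle e_1,\xi_i\rangle}w$, and $\xi_1^\perp+\xi_2^\perp=\mathbb R^d$. By the implicit function theorem, for all large $n$ there are directions $\xi'=\xi'(n)\to\xi$ for which $F_1=0$ and the derivative of $F_1$ is surjective.

For large $n$ the directions span $\mathbb R^d$, so $y\mapsto\beta^{-1}\sum_ke^{\beta\langle y,\theta_k\rangle}$ is strictly convex. Its gradient at $y=\theta_k$ is $F_k$. This gradient vanishes at $e_1$, and no other token has direction $e_1$. Hence $F_k\ne0$ for $k\ge2$.

*Step 5. The magnitudes.* Set $r_1=\lambda n$. Since $M_1/n\to\lambda S$, we have $N^\circ\to SP_{e_1}$. By Step 1 and $\mu<1$, condition (b) of Lemma 6 holds for large $n$.

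Give the background tokens magnitude $n^2$, so that their total contribution to $b$ in (10) is $O(1/n)$. Since $F_{l+1}/n\to G(y_l)$, token $l+1$ contributes $B_{l,n}/r_{l+1}$, where $B_{l,n}\to B(y_l)$. Condition (a) is therefore a linear system for the unknowns $1/r_{l+1}$, whose matrix and right-hand side converge to those of (11). The limiting matrix is surjective, so for large $n$ the system has a solution close to $(c_l)$. This solution is positive and defines the remaining magnitudes.

Lemma 6 now applies. Since $Z_1\ge1$, the convergence $F_1\to0$ gives $A_1\to0$. ∎

## C Proof of Theorem 4.1

For **Mix-LN** we restart time at $\tau$, which only shifts each $z_j$ by the same multiple of $\theta^*$. We may therefore assume that $\dot x_j=\varphi(A_j)$, where $\varphi$ is smooth near the unit sphere and $\varphi(\omega)=\rho\omega$ for unit vectors $\omega$. Fix a trajectory satisfying the conclusion of Theorem 3.1. Constants may depend on this trajectory.

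*Step 1. Bounded differences.* Let $\delta=\max_{j,k}\|\theta_j-\theta_k\|$ and $\Delta=\max_{j,k}\|x_j-x_k\|$. We know that $\delta\to0$, and $\delta\le2\Delta/\min_jr_j=O(\Delta/t)$.

Since $\gamma_{jk}=1-O(\delta^2)$, the attention weights $w_{jk}=e^{\beta\gamma_{jk}}/Z_j$ equal $1/n+O(\delta^2)$. Hence
$$
A_j-\bar\theta=\sum_k\big(w_{jk}-\tfrac1n\big)(\theta_k-\bar\theta)=O(\delta^3). \tag{12}
$$
The Lipschitz function $\Delta$ thus satisfies, for almost all large $t$,
$$
\dot\Delta\le C\delta^3\le C'\delta^2\,\frac\Delta t\le\frac\Delta{3t}.
$$
This gives $\Delta=O(t^{1/3})$, and so $\delta^3=O(t^{-2})$. Integrating $\dot\Delta\le C\delta^3$ again, we obtain $\Delta=O(1)$ and $\delta=O(1/t)$.

*Step 2. The expansion.* Let $\omega=\bar x/\|\bar x\|$. By Step 1, $\|\bar x\|\sim\rho t$ and $\omega\to\theta^*$. Taylor expansion gives
$$
\theta_k=\omega+\frac{P_\omega(x_k-\bar x)}{\|\bar x\|}+O(t^{-2}),
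$$
and averaging over $k$ gives $\bar\theta=\omega+O(t^{-2})$. By (12), $\dot x_j=\rho\omega+O(t^{-2})$. Therefore $\dot\omega=P_\omega\dot{\bar x}/\|\bar x\|=O(t^{-3})$ and $\omega=\theta^*+O(t^{-2})$. We conclude that
$$
\dot x_j=\rho\theta^*+O(t^{-2}),\qquad x_j=\rho t\,\theta^*+z_j+O(t^{-1}). \tag{13}
$$

*Step 3. The limits are distinct.* Fix $j\ne k$, and suppose that $\zeta_j=\zeta_k$. By (13), there is an integer $m$ such that for all integers $t\ge m$, the configuration $X(t)$ lies in
$$
U_{m,t}=\Big\{X:\ |r_k-\rho t|\le m,\quad\max_l\|x_l-x_k\|\le m,\quad\|P_k(x_j-x_k)\|\le m/t\Big\}.
$$
In this set, $x_k$ ranges over a shell of volume $O(t^{d-1})$. Given $x_k$, the token $x_j$ lies in a cylinder of volume $O(t^{1-d})$, and the other tokens lie in balls of radius $m$. Thus $\operatorname{vol}(U_{m,t})\le C_m$ for $t\ge m$.

Let $S_m$ be the set of initial conditions whose solution is global and lies in $U_{m,t}$ at every integer time $t\ge m$. By the change of variables formula, $\int_{S_m}J_t\le C_m$ at those times. On the other hand, (4) and (6) show that $J_t\to\infty$ along every global solution. By Fatou's lemma, $S_m$ is null. Taking the union over $m,j,k$ shows that the $\zeta_j$ are almost surely pairwise distinct.

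*Step 4. The rates.* From (13) and $\dot\theta_j=P_j\dot x_j/r_j$,
$$
\theta_j=\theta^*+\frac{\zeta_j}t+O(t^{-2}),\qquad\dot\theta_j=-\frac{\zeta_j}{t^2}+O(t^{-3}).
$$
Substituting these into $1-\gamma_{jk}=\frac12\|\theta_j-\theta_k\|^2$, into $\dot\gamma_{jk}=-\langle\theta_j-\theta_k,\dot\theta_j-\dot\theta_k\rangle$, and into the definition of $\mathrm{Var}(t)$ gives the three asymptotic formulas. ∎
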